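# The Price of a Single Tree: Lotteries and the Approximability of Robust Binary Search Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust binary search tree (BST) problem of Angelopoulos, Dürr, Elenter and Melidi, one tree on $n$ keys must serve $k\ge2$ scenarios, each a frequency distribution on the keys. We ask how much is lost by committing to one tree instead of drawing the tree from a lottery. For Huffman trees the loss is less than one bit. For BSTs, we show that the loss in worst-case cost or regret is at most $\log_2\log_2 k+7$ comparisons, whatever the number of keys, and that it reaches $(1-o(1))\log_2\log_2 k$ on a family of instances.

The upper bound is constructive, so the NP-hard robust BST problem can be solved in polynomial time up to this additive error. When $k$ is part of the input, the error is optimal, including its leading constant. For any $\varepsilon>0$, a polynomial-time algorithm with additive error $(1-\varepsilon)\log_2\log_2(nk)$ would place NP in quasi-polynomial time, even if each scenario uses at most four keys. Achieving error $(\frac12-\varepsilon)\log_2\log_2(nk)$ is NP-hard.

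**Keywords.** Binary search tree, robust optimization, scenarios, regret, randomization, hardness of approximation.

## 1 Introduction

Consider a search tree shared by several groups of users, each with its own access frequencies. A tree that favors one group may delay another. An operator who rebuilds the tree every morning can draw it at random, so that over time each group pays its expected cost. An operator who builds the tree once cannot. How many more comparisons per search must the worst-served group then pay?

For codes the answer is simple. Kraft's inequality is convex, so the expected codeword lengths of a random prefix code, rounded up, are the lengths of a single prefix code. Committing to one code therefore costs less than one bit. Search trees behave like codes in many respects, and one might expect a constant for them too.

The question matters for computation as well. Angelopoulos, Dürr, Elenter and Melidi [1] introduced the problem of finding the best single BST for $k$ scenarios and proved it NP-hard. The best *lottery* over BSTs, by contrast, is the solution of a linear program. A way to turn lotteries into trees is thus an approximation algorithm.

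We show that the worst-case loss is $\log\log k$, up to lower-order terms. Unless NP has quasi-polynomial algorithms, this is also the best additive error achievable in polynomial time by any method. All logarithms are binary.

### 1.1 Contribution

The bounds below hold for two of the metrics of [1], worst-case cost and regret.

Section 3 concerns hardness, with $k$ part of the input. No polynomial-time algorithm has additive error $(1-\varepsilon)\log\log(nk)$ unless NP has quasi-polynomial algorithms, even with at most four keys per scenario (Theorem 7). Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude error $(\frac12-\varepsilon)\log\log(nk)$ for general scenarios (Theorem 8).

Section 4 gives the matching algorithm. It rounds any lottery to one tree, losing at most $\log\log k+7$ in each of $k\ge2$ given scenarios (Theorem 11). This yields a polynomial-time algorithm with additive error
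$$\min\{\log\log k+7,\ \log\log(n+1)+3\}$$
(Corollary 13). The second bound follows quickly from classical tools; the work is in removing the dependence on $n$. We then construct lotteries that no tree can match on all keys with loss less than $(1-o(1))\log\log n$ (Theorem 14). They give instances on which the best lottery beats the best tree by $(1-o(1))\log\log(nk)$ (Corollary 15).

All our lower bounds come from one effect. Suppose that $2^d+1$ subtrees must fit where there is space for $2^d$. A lottery spreads the shortage, so that each subtree loses $O(2^{-d})$ levels in expectation. A single tree that may exceed its target levels by $g$ has $2^g$ indivisible units of room to spend, and at each such shortage some subtree loses a whole unit. After $2^g$ nested shortages the room is gone. In the reductions, a satisfying assignment tells us which subtrees can be compensated for absorbing the shortage.

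### 1.2 Related Work

The closest work is [1]. It proves NP-hardness for two scenarios by a reduction from Partition, which leaves open whether an arbitrarily small constant additive error is achievable. Its BST algorithm has competitive ratio $\lceil\log(k+1)\rceil$. That ratio is optimal against the separate optima of the scenarios, whereas our benchmark is the best robust tree for the given instance. Dinitz et al. [7] give multiplicative guarantees for search with several predicted distributions.

For general min-max problems, optimizing the average scenario gives a $k$-approximation [2]. Mastin, Jaillet and Chin [17] show that randomized min-max regret is tractable for tractable 0–1 problems, and that randomization gains at most a factor $k$. Lotteries over BSTs appear in the search duels of Immorlica et al. [13]. Golinsky's rounding of a linear relaxation for search trees, studied in [20], loses a factor 2 in the depth of each key. Reductions from Label Cover have been used for other min-max problems, for example in [14].

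For one scenario, Knuth [15] computes an optimal BST, and Gilbert and Moore [12] and Mehlhorn [18] construct nearly optimal ones by subdividing the unit interval. We use this representation throughout; see also [22]. Kraft-type inequalities such as Lemma 1(d) underlie the entropy bounds of De Prisco and De Santis [6]. A loss of $\log\log n$ levels is known in the different problem of reducing the height of a given tree [11, 4].

## 2 Background and Measures

The keys are $1,\dots,n$. We identify a BST with its level vector $L$, the root having level 1. A *scenario* is a rational probability vector $F$. Its cost in $L$ is $F\cdot L$, and $\mathrm{OPT}(F)=\min_L F\cdot L$. We write $\mathbf 1_i$ for the scenario concentrated on key $i$.

It is convenient to give each scenario $F^s$ a rational *budget* $b_s$ and to minimize the *excess*
$$\mathrm{ex}(L)=\max_s\,(F^s\cdot L-b_s).$$
The *worst-case cost* is the case $b_s=0$, and the *regret* is the case $b_s=\mathrm{OPT}(F^s)$.

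A *lottery* is a probability distribution over BSTs. Its excess is $\mathrm{ex}(\bar L)$, where $\bar L$ is its expected level vector. We write $X$ for the least excess of a tree and $\bar X\le X$ for the least excess of a lottery. An algorithm has *additive error* $E$ if it always returns a tree of excess at most $X+E$.

The *density* of a subset is the fraction of its ground set that it occupies. The following facts are standard.

**Lemma 1.**

(a) Every BST $L$ has *positions* $0<x_1<\dots<x_n<1$ such that $x_i$ is a multiple of $2^{-L_i}$. Conversely, if increasing positions in $(0,1)$ are multiples of $2^{-\ell_i}$ for integers $\ell_i$, then some BST has $L_i\le\ell_i$ for all $i$.

(b) For positive weights $w_i$ of sum at most 1, some BST has $L_i\le\log(1/w_i)+1$ for all $i$.

(c) Given a set of keys of density at most $\gamma>0$, some BST has all levels at most $\log n+2$, and levels at most $\log n+\log\gamma+2$ on that set.

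(d) For every BST and every set $S$ of keys, $\sum_{i\in S}2^{-L_i}\le\frac12\log(|S|+1)$.

*Proof.* (a) Put the root at $1/2$ and recurse in the two halves. For the converse, choose as root a key closest to $1/2$. The smaller keys lie in $(0,1/2)$ and the larger ones in $(1/2,1)$. Rescale both halves and recurse.

(b) Lay out disjoint open intervals of lengths $w_i$ in order. The $i$-th contains a multiple of $2^{-\ell}$ for $\ell=\lfloor\log(1/w_i)\rfloor+1$. Apply (a).

(c) Apply (b) with weight $1/(2n)$ on every key, plus $1/(2\gamma n)$ on the given set.

(d) Applying (a) to the positions of $S$, we may assume that $S$ is the whole tree. If the subtrees of the root have $a$ and $b$ keys, induction and concavity bound the sum by
$$\tfrac12+\tfrac14\log(a+1)+\tfrac14\log(b+1)\le\tfrac12\log(a+b+2).\qquad\blacksquare$$

Let $B$ be an interval of keys, and let $a_B$ be the least level in $B$. Exactly one key of $B$ has this level, and it is an ancestor of all the others. Taking it as root and recursing on both sides defines the *induced* BST $L^B$. Ancestors in $L^B$ are ancestors in $L$, so
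$$L_i\ \ge\ a_B-1+L^B_i\qquad(i\in B).\tag{1}$$

## 3 Hardness of Approximation

### 3.1 Constructions

We first describe the nested shortages.

**Definition 2.** A *skeleton* is a multiway search tree with stages $1,\dots,\sigma$, the root forming stage 1. Stage $t$ has a positive integer *width* $d_t$. Either it is *exact*, and each of its nodes has $2^{d_t}$ children, or it is *crowded*, and each has $2^{d_t}+1$ children. A node holds one key between every two consecutive children. The children of stage $\sigma$ are empty leaves, forming stage $\sigma+1$.

Let $D_t=d_1+\dots+d_t$ and $D_0=0$. A key $i$ in stage $t$ has *target* $D(i)=D_t$.

**Lemma 3.** At every crowded node, choose two adjacent children and call them *demoted*. Let $p(v)$ count the demoted nodes on the path from the root to $v$, including $v$. There is a BST with the following properties for every node $v$ of stage $t\le\sigma$. The keys of $v$ and its descendants form a subtree whose root has $D_{t-1}+p(v)$ proper ancestors. The keys of $v$ have level at most $D_t+p(v)+1$.

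*Proof.* Arrange the keys of an exact node as a perfect tree with $d_t$ levels, and attach its children at the $2^{d_t}$ empty slots. At a crowded node, set aside the key between the demoted children and arrange the others in the same way. Put the remaining key in its slot, with the demoted children below it. ∎

For the opposite direction, fix an integer $g\ge0$ and a BST containing the keys of the skeleton, possibly among others. Give the keys positions by Lemma 1(a). Call a skeleton key *on time* if $L_i\le D(i)+g$.

The *span* of the skeleton's root is $(0,1)$. The keys of a node cut its span into the spans of its children. The *room* $\rho(v)$ of a node in stage $t$ is the length of its span times $2^{D_{t-1}+g}$. Every room is positive, and the root has room $2^g$.

**Lemma 4.** Suppose that the keys of $v$ and of all its ancestors are on time.

(a) If $v$ is crowded, some child has room at most $\rho(v)-1$.

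(b) If $v$ is exact and less than a $1/(\rho(v)+1)$ fraction of its children are excluded, some remaining child has room at most $\rho(v)$.

*Proof.* Let $v$ be in stage $t$. The endpoints of its span are multiples of $2^{-D_{t-1}-g}$, and those of its children's spans are multiples of $2^{-D_t-g}$. All these rooms are therefore integers. The children's rooms sum to $2^{d_t}\rho(v)$. In (a), their average is less than $\rho(v)$. In (b), if every remaining child had room at least $\rho(v)+1$, the sum would exceed $2^{d_t}\rho(v)$. ∎

Next we show that either metric can simulate budgets. From now on $1/\eta\ge2$ is an integer.

**Lemma 5.** Consider an instance with budgets, $n$ keys and $k$ scenarios. Let $h\ge\log(n+1)$ be an integer with $0\le b_s\le h$ for all $s$, and let $A=2h/\eta$. For either worst-case cost or regret, there is an instance with $n+2^A$ keys and at most $k2^A$ scenarios whose optimal values $Y$ for trees and $\bar Y$ for lotteries satisfy
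$$h+(1-\eta)X-2\le Y\le h+(1-\eta)X+1,\qquad \bar Y\le h+(1-\eta)\bar X+1.$$
It can be built in time polynomial in the input size and $2^A$. The largest support of a scenario grows by at most two keys.

*Proof.* Let $c_s=b_s$ for worst-case cost and $c_s=b_s-\mathrm{OPT}(F^s)$ for regret. Then $|c_s|\le h$, so $\beta_s=(h-(1-\eta)c_s)/A$ lies in $[0,\eta]$. Append a key $r$, followed by $2^A-1$ *ballast* keys. For each $s$ and each ballast key $y$, create the scenario
$$G^{s,y}=(1-\eta)F^s+\beta_s\mathbf 1_y+(\eta-\beta_s)\mathbf 1_r.$$

Given a tree $L$ on the old keys, take $r$ as root, with $L$ on its left and a perfect tree on its right. The cost of $G^{s,y}$ is at most
$$1+(1-\eta)F^s\cdot L+\beta_sA=1+h+(1-\eta)(F^s\cdot L-c_s).$$
By linearity the same bound holds for lotteries.

Conversely, every tree on the new keys has a ballast key $y$ of level at least $A$. Let $L$ be the tree induced on the old keys. By (1), for every $s$ the cost of $G^{s,y}$ is at least $h+(1-\eta)(F^s\cdot L-c_s)$. This settles worst-case cost.

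For regret, it remains to note that
$$(1-\eta)\mathrm{OPT}(F^s)\le\mathrm{OPT}(G^{s,y})\le(1-\eta)\mathrm{OPT}(F^s)+2.$$
The first inequality follows from (1). For the second, take $r$ as root, $y$ as its right child, and an optimal tree for $F^s$ on its left. ∎

We reduce from constraint satisfaction. A *$q$-CSP* $\Phi$ has $R\ge2$ constraints, each on between 1 and $q$ variables over an alphabet $\Sigma$. Its value $\mathrm{val}(\Phi)$ is the largest fraction of constraints satisfied by one assignment. A *literal* is a pair (variable, value). An *option* of a constraint is a satisfying assignment of its variables, viewed as a set of literals. We assume that every variable occurs in a constraint. We also assume that every constraint has an option, since otherwise $\Phi$ is evidently unsatisfiable.

We use two known reductions from 3-SAT formulas of size $N$. Both map satisfiable formulas to instances of value 1.

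* **(P1)** The PCP theorem with parallel repetition [3, 19]. For $0<\gamma\le1/2$, one can construct in time $N^{O(\log(1/\gamma))}$ a 2-CSP with $|\Sigma|\le\gamma^{-O(1)}$, whose value is at most $\gamma$ if the formula is unsatisfiable.
* **(P2)** The PCP of Dinur et al. [8], in the form of [9, Theorem 1.5]. For some constant $q$, one can construct in polynomial time a $q$-CSP with $|\Sigma|\le2^{O(\sqrt{\log N})}$, whose value is at most $2^{-\sqrt{\log N}}$ if the formula is unsatisfiable.

The next lemma represents literals by sets. It combines pairwise independent sampling [5] with the usual decoding of short lists of labels, as in [10].

**Lemma 6.** Let $1/\delta\ge4q$ be an integer. In time polynomial in $R$, $|\Sigma|$ and $1/\delta$, one can construct a set $U$ and a nonempty set $U_z\subseteq U$ for each literal $z$, with the properties below. Say that $C\subseteq U$ *favors* $z$ if $|C\cap U_z|/|U_z|\ge|C|/|U|+\delta$.

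(a) For every assignment, the union of the sets of its literals has density at most $\delta$.

(b) If $\mathrm{val}(\Phi)\le\delta^{5q+2}$, then for every $C\subseteq U$, at most $\delta R$ constraints have an option all of whose literals are favored by $C$.

*Proof.* Choose a prime $P$ between $qR|\Sigma|/\delta$ and twice this number. Identify the literals with distinct elements of $\mathbb Z_P$, and let $U=\mathbb Z_P^2$. Let $\deg x$ be the number of constraints containing the variable $x$. For a literal $z$ of $x$, put
$$U_z=\Big\{(\alpha,\beta):\ (\alpha z+\beta)\bmod P<\Big\lfloor\frac{\delta P\deg x}{qR}\Big\rfloor\Big\}.$$
Under the uniform distribution on $U$ these sets are pairwise independent. The density $\mu_z$ of $U_z$ lies between $\delta\deg x/(2qR)$ and $\delta\deg x/(qR)$. Since $\sum_x\deg x\le qR$, part (a) follows.

For (b), let $Z$ be the set of favored literals and $W=\sum_{z\in Z}\mu_z$. Writing $\chi$ for indicator functions, let $S=\sum_{z\in Z}(\chi_{U_z}-\mu_z)$. Then
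$$\delta W\le\mathbb E[S\chi_C]\le\sqrt{\mathbb E[S^2]}\le\sqrt W,$$
so $W\le\delta^{-2}$. If $f(x)$ counts the favored literals of $x$, summing over the constraints $e$ gives
$$\sum_e\sum_{x\in e}f(x)=\sum_xf(x)\deg x\le2qR\delta^{-3}.$$
Hence at most $\delta R/2$ constraints have $\sum_{x\in e}f(x)>4q\delta^{-4}$.

If (b) fails, more than $\delta R/2$ of the other constraints have a fully favored option. Give each variable an independent, uniformly random favored value, or any value if it has none. Each of these constraints is satisfied with probability at least $(\delta^4/(4q))^q\ge\delta^{5q}$. Thus $\mathrm{val}(\Phi)>\delta^{5q+2}$, a contradiction. ∎

Both reductions use a skeleton labeled by $\Phi$, with a parameter $\tau=2^g$. Its first stage is exact.

* Exact stages have width $\lceil\log R\rceil$. The children of an exact node are labeled with constraints, each used at most twice.
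* Crowded stages have width $\lceil\log\max(2|\Sigma|^q,\tau)\rceil$. The constraint of a crowded node is the last constraint label on its path, including its own label. Its children are labeled with options of this constraint, so that every option appears on some two adjacent children.

Note that $\delta R$ constraints label at most a $2\delta$ fraction of the children of an exact node. The *history* of a node, and of its keys, is the sequence of option labels on its path, including its own label.

Given a satisfying assignment, call an option *true* if it agrees with the assignment. The *canonical tree* is the BST of Lemma 3 obtained by demoting, at every crowded node, two adjacent children labeled with the true option.

### 3.2 Results

We begin with the sharp bound.

**Theorem 7.** Fix $\varepsilon>0$ and a constant $c$. Suppose that a polynomial-time algorithm minimizes worst-case cost, or regret, with additive error $(1-\varepsilon)\log\log(nk)+c$. Then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$. This holds even if every scenario is supported on at most four keys.

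*Proof.* Fix $\eta$ with $(1-\varepsilon)(1+\eta)<(1-\eta)^2$; implicit constants may depend on it. Given a formula of sufficiently large size $N$, set
$$g=\lceil\eta^{-1}\log\log N\rceil,\qquad\tau=2^g,\qquad\delta=\tau^{-1-1/\eta}.$$
Then $2\delta<1/(\tau+1)$. Apply (P1) with $\gamma=\delta^{12}$, and then Lemma 6. For an option $o$, write $U(o)=\bigcup_{z\in o}U_z$.

Take the labeled skeleton with $2\tau$ stages, alternately exact and crowded. After its keys, append a key $r$ and then one key for each element of $U^\tau$. We call the latter keys *tokens*. Let $H=\lceil\log|U^\tau|\rceil$.

A token $u=(u_1,\dots,u_\tau)$ is *compatible* with a skeleton key $i$ of history $(o_1,\dots,o_j)$ if $u_l\in U(o_l)$ for all $l\le j$. For each compatible pair, create the scenario
$$(1-\eta)\mathbf 1_i+\eta\mathbf 1_u\qquad\text{with budget}\qquad(1-\eta)D(i)+\eta H.$$

*If the formula is satisfiable, then $X\le6$.* Start with the canonical tree. Consider a non-leaf demoted node $v$ with no demoted proper ancestor, and let $t$ be its stage. For each $t'\ge t$, its subtree has at most
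$$2^{D_{t'}-D_{t-1}}(1+1/\tau)^\tau\le3\cdot2^{D_{t'}-D_{t-1}}$$
keys in stage $t'$. So the weights $2^{D_{t-1}-D(i)}/(6\tau)$ sum to at most 1 on this subtree. Rebuild every such subtree by Lemma 1(b). Its keys now have level at most $D(i)+\log(6\tau)+2\le D(i)+g+5$. All other skeleton keys have level at most $D(i)+1$.

Let $C^*$ be the union given by Lemma 6(a) for the satisfying assignment. Call a token *promoted* if one of its coordinates lies in $C^*$. Promoted tokens have density at most $\tau\delta=2^{-g/\eta}$. Arrange the tokens by Lemma 1(c), and join the two trees under $r$. Every token now has level at most $H+3$, and every promoted token has level at most $H+3-g/\eta$.

A scenario whose skeleton key was not rebuilt exceeds its budget by at most 3. A rebuilt key has a true option in its history, so all tokens compatible with it are promoted. Its scenarios exceed their budgets by at most
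$$(1-\eta)(g+6)+\eta(3-g/\eta)\le6.$$

*If the formula is unsatisfiable, then $X>(1-\eta)g-1$.* Suppose that some tree has excess at most $(1-\eta)g-1$. Call a token *shallow* if its level is at most $H-3$. At most a quarter of the tokens are shallow. If a key $i$ is compatible with a token that is not shallow, their scenario gives
$$(1-\eta)(L_i-D(i))-2\eta\le(1-\eta)g-1,$$
so $i$ is on time.

Let $\theta_j=\frac14(1+1/\tau)^j$, which is less than 1 for $j\le\tau$. For $j=0,\dots,\tau$ we construct a node $v_j$ in stage $2j+1$, with history $(o_1,\dots,o_j)$, and elements $u_l\in U(o_l)$ for $l\le j$, such that:

1. the keys of all proper ancestors of $v_j$ are on time;
2. $\rho(v_j)\le\tau-j$;
3. at most a $\theta_j$ fraction of the tokens with prefix $(u_1,\dots,u_j)$ are shallow.

The root serves as $v_0$. Suppose that $v_j$ is given, with $j<\tau$. By property 3, some token with the current prefix is not shallow. It is compatible with the keys of $v_j$ and of its children, which all have the same history. These keys are therefore on time.

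Let $C$ be the set of $a\in U$ such that more than a $\theta_{j+1}$ fraction of the tokens with prefix $(u_1,\dots,u_j,a)$ are shallow. By Markov's inequality, $C$ has density at most $\tau/(\tau+1)\le1-\delta$. Hence $C$ favors every literal $z$ with $U_z\subseteq C$. By Lemma 6(b), at most $\delta R$ constraints have an option $o$ with $U(o)\subseteq C$.

Exclude the children of $v_j$ labeled with these constraints. They form a fraction at most $2\delta<1/(\tau+1)$. By Lemma 4(b), some remaining child has room at most $\tau-j$. By Lemma 4(a), that node has a child $v_{j+1}$ of room at most $\tau-j-1$. The label $o_{j+1}$ of this child satisfies $U(o_{j+1})\not\subseteq C$. Choosing $u_{j+1}\in U(o_{j+1})\setminus C$ completes the step.

At the end $\rho(v_\tau)\le0$, which is impossible.

*Removing the budgets.* The widths and $\log|U|$ are $O(g\log N)$, so Lemma 5 applies with $h=O(\tau g\log N)$. The resulting instance has at most four keys per scenario and $\log(nk)=O(\tau g\log N)$. It is built in quasi-polynomial time, and
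$$\log\log(nk)\le(1+\eta)g+\log g+O(1).$$
Its optimum is at most $h+7$ if the formula is satisfiable, and at least $h+(1-\eta)^2g-3$ otherwise. By the choice of $\eta$, the assumed algorithm separates the two cases for large $N$. ∎

This reduction is superpolynomial because it chooses a new constraint $\tau$ times. We can instead choose one constraint and compensate each demotion separately. This requires a much smaller $\delta$, hence a larger alphabet, and it halves the leading constant.

**Theorem 8.** For every fixed $\varepsilon>0$ and constant $c$, it is NP-hard to minimize worst-case cost, or regret, with additive error $(\frac12-\varepsilon)\log\log(nk)+c$.

*Proof.* Fix a small $\eta$ and apply (P2). Let $\tau=2^g$ be the largest power of two not exceeding $\eta\sqrt{\log N}/(5q+2)$, and let $\delta=2^{-\tau/\eta}$. An unsatisfiable formula then gives $\mathrm{val}(\Phi)\le\delta^{5q+2}$. Apply Lemma 6, and let $H=\lceil\log|U|\rceil=O(\log N)$. For large $N$ we have $2\delta<1/(\tau+1)$ and $\delta\le1/H$.

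Take the labeled skeleton with one exact stage followed by $\tau$ crowded stages. Append a key $r$ and then one token for each element of $U$. Let $\pi_z$ and $\pi$ be the uniform distributions on the tokens of $U_z$ and of $U$. For every skeleton key $i$, with history $(o_1,\dots,o_j)$, and every choice of literals $z_l\in o_l$, create the scenario
$$(1-\eta)\mathbf 1_i+\frac\eta\tau\Big(\sum_{l=1}^j\pi_{z_l}+(\tau-j)\pi\Big)\qquad\text{with budget}\qquad(1-\eta)D(i)+\eta H.$$

*If the formula is satisfiable, then $X\le3$.* Take $r$ as root, with the canonical tree on its left. On its right, use Lemma 1(c) for the union $C^*$ of Lemma 6(a). All tokens have level at most $H+3$, and those of $C^*$ have level at most $H+3-\tau/\eta$.

A key $i$ with $p$ demoted nodes on its path has level at most $D(i)+p+2$. At least $p$ options in its history are true, so in each of its scenarios at least $p$ of the sets $U_{z_l}$ lie in $C^*$. The excess is at most $(1-\eta)(p+2)+3\eta-p\le3$.

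*If the formula is unsatisfiable, then $X>(1-\eta)g-\eta\log H-2$.* Suppose that some tree has excess at most this value. Let $C$ be the set of tokens of level at most $H-1-\log H$. Its density is at most $1/H$. So $C$ has probability at most $2/H$ under $\pi$, and also under $\pi_z$ whenever $C$ does not favor $z$. Under each of these distributions, the expected level is at least
$$(1-2/H)(H-1-\log H)\ge H-\log H-3.$$

Call a constraint *hard* if each of its options contains a literal not favored by $C$. Let $i$ be a key of the skeleton's root, or a key in the subtree of a child labeled with a hard constraint. Then $i$ has a scenario using no favored literal, which gives
$$(1-\eta)(L_i-D(i))-\eta(\log H+3)\le(1-\eta)g-\eta\log H-2.$$
Hence $i$ is on time.

By Lemma 6(b), all but $\delta R$ constraints are hard. Lemma 4(b) therefore gives a child of the root with a hard label and room at most $\tau$. Applying Lemma 4(a) $\tau$ times, we reach a leaf of room at most 0, a contradiction.

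*Removing the budgets.* The exact stage has width $O(\log N)$. There are $O(\sqrt{\log N})$ crowded stages, each of width $O(\sqrt{\log N})$. Each key has at most $q^\tau$ scenarios. So the instance has polynomial size, and it still does after Lemma 5 with $h=O(\log N)$.

We have $g=\frac12\log\log N-O(1)$, while $\log H$ and $\log\log(nk)$ are at most $\log\log N+O(1)$. The optima in the two cases are thus separated by at least
$$(1-\eta)\Big(\frac{1-\eta}2-\eta\Big)\log\log N-O(1).$$
For small $\eta$ and large $N$, this exceeds the allowed error. ∎

## 4 Lotteries and Single Trees

### 4.1 Background

An optimal lottery can be found from the standard flow formulation of a dynamic program [16]; see [13, 17] for similar uses.

**Proposition 9.** A lottery of minimum excess, supported on $O(n^3)$ trees, can be computed in polynomial time.

*Proof.* For each interval $I$ and key $r\in I$, introduce $x_{I,r}\ge0$, the probability that $I$ forms a subtree with root $r$. Require $\sum_rx_{[1,n],r}=1$. For every other $I$, require that $\sum_rx_{I,r}$ equal the sum of $x_{J,r'}$ over the pairs for which $I$ is one of the two parts of $J\setminus\{r'\}$. Every lottery gives a solution, with $\bar L_i=\sum_{I\ni i}\sum_rx_{I,r}$. Minimizing the excess of this vector is a linear program.

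To decompose a solution, follow positive variables from $[1,n]$ to obtain a tree. Subtract the largest possible multiple of its incidence vector, and repeat. Each round sets a variable to zero. Once the variables of $[1,n]$ vanish, the equations force all others to vanish. ∎

### 4.2 Results

The basic step joins trees built on separate intervals. Bars denote expectations under the given lottery.

**Lemma 10.** Partition the keys into $\nu$ intervals, called *blocks*, and let $S^B$ be any BST on each block $B$. Given a lottery, one can construct in polynomial time a BST $L'$ with
$$L'_i-\bar L_i\ \le\ S^B_i-\bar L^B_i+\log\log(\nu+1)+3\qquad(i\in B).$$

*Proof.* Let $Z=\sum_B2^{-\lceil\bar a_B\rceil}$. By convexity and Lemma 1(d),
$$Z\le\mathbb E\sum_B2^{-a_B}\le\tfrac12\log(\nu+1).$$
Divide $[0,1]$, in order, into intervals of lengths $w_B=2^{-\lceil\bar a_B\rceil}/Z$. The interval of $B$ contains a dyadic interval of length $2^{-\ell_B}$, where
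$$\ell_B=\lceil\log(1/w_B)\rceil+1\le\bar a_B+\log\log(\nu+1)+2.$$
Scale the positions of $S^B$ into this dyadic interval. Lemma 1(a) gives a tree with $L'_i\le\ell_B+S_i^B$. Finally, (1) gives $\bar a_B\le\bar L_i-\bar L_i^B+1$. ∎

With singleton blocks, we obtain
$$L'_i\le\bar L_i+\log\log(n+1)+3\qquad\text{for every key }i.\tag{2}$$

To remove the dependence on $n$, we use $O(k^3)$ blocks, each of which is a single key or has little weight in every scenario. A vertex argument, as in the Shapley–Folkman lemma [21], then selects trees for all but $k$ blocks at no loss. We recurse on the remaining blocks.

Let $M=4k^2$ and $F^s(I)=\sum_{i\in I}F_i^s$. An inner product with a tree on an interval runs over that interval only.

**Algorithm Round.** *Input:* an interval $I$ and a lottery over BSTs on $I$. *Output:* a BST on $I$.

1. If $F^s(I)=0$ for all $s$, return any tree.
2. For each $s$ with $F^s(I)>0$ and each $j=1,\dots,M-1$, mark the first key at which the prefix sum of $F^s$ within $I$ reaches $jF^s(I)/M$. The blocks are the marked keys and the maximal *runs* of unmarked keys.
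3. Introduce a variable $y_{B,T}\ge0$ for each run $B$ and each tree $T$ in the support of the lottery. Find a vertex of the polytope
$$\sum_Ty_{B,T}=1\quad\text{for each run }B,$$
$$\sum_{B,T}y_{B,T}\,F^s\cdot T^B=\sum_{\text{runs }B}F^s\cdot\bar L^B\quad\text{for each }s.$$
4. For each run $B$, if some $y_{B,T}=1$, set $S^B=T^B$. Otherwise obtain $S^B$ by calling Round on $B$, with the lottery that draws $T^B$ with probability $y_{B,T}$.
5. Join these trees and the marked keys by Lemma 10.

**Theorem 11.** For $k\ge2$, Round returns a BST $L'$ such that, for every $s$,
$$F^s\cdot L'\le F^s\cdot\bar L+(\log\log k+7)\,F^s(I).$$

*Proof.* Let $\Delta=\log\log k+7$. We use induction on $|I|$. The case of step 1 is trivial. Otherwise some key is marked, so every run is shorter than $I$. By step 2, every run $B$ has $F^s(B)\le F^s(I)/M$ for all $s$.

At most $k(M-1)$ keys are marked, so the number of blocks satisfies $\nu+1\le2kM=8k^3\le k^6$. Hence $\log\log(\nu+1)+3\le\Delta-1$.

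The polytope of step 3 is nonempty, since the probabilities of the input lottery give a solution. A vertex has at most as many positive entries as there are equations, namely the number of runs plus $k$. Every run needs one positive entry. Thus at most $k$ runs have more than one, and only these cause recursive calls. By induction and the equations of step 3,
$$\sum_{\text{runs }B}F^s\cdot(S^B-\bar L^B)\le k\Delta\,\frac{F^s(I)}M=\frac{\Delta}{4k}F^s(I)\le F^s(I).$$
On a singleton block, $S^B=\bar L^B$. Multiply the inequality of Lemma 10 by $F_i^s$ and sum over $i\in I$. The total loss is at most $F^s(I)+(\Delta-1)F^s(I)$. ∎

**Proposition 12.** For a lottery given as a list of trees with rational probabilities, Round runs in polynomial time.

*Proof.* The calls are on distinct intervals, any two nested or disjoint, so there are fewer than $2n$ calls. The supports of the lotteries never grow. The coefficients $F^s\cdot T^B$ have polynomial bit length, independently of the recursion depth. The right-hand sides are combinations of such coefficients, weighted by the current probabilities. By Cramer's rule, each level of recursion adds only polynomially many bits to the common denominator of the probabilities. ∎

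**Corollary 13.** For $k\ge2$ and arbitrary budgets, one can compute in polynomial time a BST of excess at most
$$\bar X+\min\{\log\log k+7,\ \log\log(n+1)+3\}.$$
In particular, worst-case cost and regret can be minimized with this additive error.

*Proof.* Compute the lottery of Proposition 9. Return the better of the trees given by Round and by (2). ∎

We now show, with no complexity assumption, that a lottery can be this much better than every tree.

**Theorem 14.** Let $m=2^d\ge2$ and $n=(m+1)^m-1$. There is a lottery over BSTs on $n$ keys such that every BST $L$ has a key $i$ with
$$L_i-\bar L_i\ \ge\ d-2\ \ge\ \log\log(n+1)-\log\log\log(n+1)-2.$$

*Proof.* Take the skeleton with $m$ crowded stages of width $d$, which has $n$ keys. At every node, demote one of the $m$ pairs of adjacent children, chosen uniformly. Each child is demoted with probability at most $2/m$. Lemma 3 gives $\bar L_i\le D(i)+3$.

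Now take any BST and let $g=d$. If all keys were on time, $m$ applications of Lemma 4(a) would lead from the root, of room $m$, to a leaf of room at most 0. So some key has $L_i\ge D(i)+d+1$, which proves the first inequality.

For the second, let $y=\log(n+1)=m\log(m+1)$. Then $y\ge m+1$, so $y/\log y\le m$. ∎

**Corollary 15.** For each of worst-case cost and regret, there are instances with arbitrarily large $n$ and $k$ on which the best lottery beats the best BST by at least
$$\log\log(nk)-2\log\log\log(nk)-O(1).$$

*Proof.* In the skeleton of Theorem 14, with $d\ge2$, give each key $i$ the scenario $\mathbf 1_i$ and budget $D(i)$. That proof shows $\bar X\le3$ and $X\ge d+1$. Apply Lemma 5 with $\eta=1/d$ and $h=m(d+1)$. Then
$$Y-\bar Y\ge(1-1/d)(d-2)-3\ge d-6.$$
The new instance has $\log(nk)=\Theta(md^2)$, so $\log\log(nk)=d+2\log d+O(1)$. ∎

**Remark 16.** Neither the large gap nor the hardness holds for Huffman trees. For each key, choose a distribution on codeword lengths in $\{0,\dots,n-1\}$, subject to $\sum_i\mathbb E\,2^{-L_i}\le1$. Minimizing the excess of the expected lengths is a linear program, and every lottery over Huffman trees gives a feasible solution. By convexity, the lengths $\lceil\mathbb E L_i\rceil$ satisfy Kraft's inequality. This classical rounding gives, in polynomial time, a code less than one bit worse than the best lottery.

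## 5 Conclusion

For worst-case cost and regret, committing to one BST costs $(1+o(1))\log\log k$ comparisons in the worst case. Unless NP has quasi-polynomial algorithms, the same quantity is the best additive error achievable in polynomial time when $k$ is part of the input. This separates robust BSTs from robust Huffman trees, for which both quantities are at most one.

Our bounds leave a gap of order $\log\log\log k$ in the loss against lotteries. We also do not know whether the leading constant 1 of Theorem 7 follows from $\mathrm P\ne\mathrm{NP}$ alone.
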